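# Critical Radii for Learning Finite Classes of Hard Classifiers via Conditional Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Yi and Wang learn from noisy labels by placing a Wasserstein ball around each estimated label posterior. They relax the resulting conditional risk by sharing one Lagrange multiplier across instances, and prove an excess risk bound of order $n^{-1/2}$. We determine when this order can be improved for the misclassification loss. The learner outputs probabilities and competes, in expectation, with a worst-case class of $N$ hard classifiers. For every metric on the $K$ labels, each of the two risks has an explicit critical radius. Below it, the minimax excess risk has order $\sqrt{\log N/n}$, and we find the exact constant as $N\to\infty$ and $\log N/n\to0$. Above it, the excess risk is at most of order $\log N/n$, with no margin assumption. For the indicator cost, the normalized critical radii are $1-2/K$ for the conditional risk and $1-1/K$ for the relaxed risk. Between them, and hence at every normalized radius in $(0,1/2)$ for binary labels, sharing the multiplier slows the optimal rate to its square root. For this cost we also find the exact asymptotic conditional excess risk across the transition.

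## 1 Introduction

Many methods for crowdsourced data weight the loss by an estimate of the true label posterior. Since this estimate may be misspecified, Guo, Yi and Wang [1] use conditional distributionally robust optimization (CDRO). At each data point, an adversary replaces the estimate by any distribution within Wasserstein distance $\epsilon$. The dual of this *conditional risk* has one multiplier per data point, and forcing the multipliers to agree gives the *relaxed risk*. For a class of $N$ classifiers, Corollary 2.3 of [1] bounds the excess relaxed risk by $O(\sqrt r)$, where $r=\log N/n$. We ask whether this order is necessary and whether the relaxation is responsible for it.

The bound of [1] builds on Lee and Raginsky [2], and more recent upper bounds for transport ambiguity sets appear in [3]. The sample complexity under divergence balls is studied in [4, 5], and fast rates for robust policy learning under a margin condition in [6]. We know of no earlier lower bound for either objective of [1].

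The closest results concern Chow's reject option [7]. Bousquet and Zhivotovskiy [8] showed that abstaining at a cost $c_0<1/2$ permits fast rates against classifiers that never abstain. Neu and Zhivotovskiy [9] proved an online bound whose batch form is $\min\{r/(2-4c_0),\sqrt{r/2}\}$. They matched it up to a constant factor for $c_0\in[1/4,1/2]$.

CDRO has no explicit reject option, but the adversary cannot harm the uniform prediction. Whether this protection speeds up learning depends on the radius, the label metric and the relaxation. For the indicator cost $c(k,l)=\kappa\mathbf 1(k\ne l)$ of [1], put $\varrho=\epsilon^p/\kappa^p$. With the misclassification loss and hard comparators, the minimax expected excess risks as $N\to\infty$ and $r\to0$ are:

| Radius | Conditional risk | Relaxed risk |
|---|---|---|
| $0<\varrho\le1-\frac2K$ | $(1-\varrho)\sqrt{r/2}$ | $\sqrt{\big(1-\frac{K\varrho}{K-1}\big)r/2}$ |
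| $1-\frac2K<\varrho<1-\frac1K$ | $\dfrac{(1-\varrho)\,r}{-\log\{K(1-\varrho)-1\}}$ | $\sqrt{\big(1-\frac{K\varrho}{K-1}\big)r/2}$ |

In this setting we make three contributions. (1) For every label metric, we show that fast rates for the conditional risk fail exactly when two labels satisfy three counting inequalities on their nearest neighbors. We find the minimax constant whenever they fail. (2) We find the critical radius and slow-rate constant of the relaxed risk, which is not the expectation of a fixed loss. (3) For the indicator cost, we give a likelihood ratio rule that is asymptotically minimax on both sides of the transition and inside it.

Our general tools are classical. They are exponential weights and mixability [10, 11], online-to-batch conversion [12], random experts [10, 11], and information-density arguments for random codes [13]. The link between tied optimal actions and slow rates is also known [8, 11]. The new work is to identify and exploit these ties under Wasserstein ambiguity.

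**Notations.** Let $\Delta$ be the probability simplex on $[K]$, where $K\ge2$. Its vertices are $e_1,\dots,e_K$ and its center is $u$. We write $x_+=\max(x,0)$, and $H$ denotes the binary entropy in nats. Throughout, $N\ge2$ and $r\triangleq\log N/n$. The symbols $\sim$ and $o(1)$ refer to arbitrary sequences with $N\to\infty$ and $r\to0$. Other parameters are fixed unless stated otherwise.

## 2 Proposed Framework

### 2.1 Problem Formulation

We observe $n$ independent copies of $(\mathbf X,\widetilde{\mathbf Y})$. The instance $\mathbf X$ lies in an infinite Borel set $\mathcal X\subset\mathbb R^d$, and $\widetilde{\mathbf Y}$ is a vector of noisy labels. A known kernel assigns to each data point a reference posterior $P=P_{\mathrm y|\mathbf X,\widetilde{\mathbf Y}}\in\Delta$.

A classifier is a measurable map $\psi:\mathcal X\to\Delta$. It is *hard* if all its values are vertices. We use the misclassification loss $\ell(a,y)=1-a_y$ of [1, Theorem 3.2].

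Fix a metric $c$ on $[K]$, an order $p\ge1$ and a radius $\epsilon>0$. Let $W_p^p(Q,P)$ be the least expected value of $c^p$ over couplings of $Q$ and $P$. The robust accuracy of an action $a\in\Delta$ and the conditional risk are
$$
g(a,P)\triangleq\min_{Q:\,W_p(Q,P)\le\epsilon}\langle a,Q\rangle,
\qquad
\mathsf R_\epsilon(\psi)\triangleq1-\mathbb E\,g(\psi(\mathbf X),P).
$$
The relaxed risk in equation (4) of [1] is
$$
\mathfrak R_\epsilon(\psi)=1-\sup_{\gamma\ge0}G_\gamma(\psi),
\qquad
G_\gamma(\psi)\triangleq\mathbb E\,g_\gamma(\psi(\mathbf X),P)-\gamma\epsilon^p,
\tag{1}
$$
where $g_\gamma(a,P)\triangleq\sum_yP_y\min_j\{a_j+\gamma c^p(y,j)\}$.

The bound of [1] measures a class by its covering numbers in the supremum metric. For hard classes, these equal the cardinality at small scales. We therefore study
$$
\mathsf E_{n,N}\triangleq
\sup_{\Psi,\ \mathrm{kernel}}\ \inf_{\widehat\psi}\ \sup_{\mathrm{law\ of\ }(\mathbf X,\widetilde{\mathbf Y})}
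\Big\{\mathbb E\,\mathsf R_\epsilon(\widehat\psi)-\min_{\psi\in\Psi}\mathsf R_\epsilon(\psi)\Big\}.
$$
Here $\Psi$ ranges over classes of at most $N$ hard classifiers. The learner knows $\Psi$ and the kernel, may be randomized, and may output any classifier. Define $\mathfrak E_{n,N}$ in the same way from $\mathfrak R_\epsilon$.

**Remark 2.1.** Our upper bounds hold for every reference kernel. Our lower bounds need only one annotation and the reference $P=e_{\widetilde Y}$. They therefore apply to point-mass references, which the pseudo-labeling algorithm of [1] uses.

### 2.2 Tied Labels and Critical Radii

For each label $k$, define
$$
d_k\triangleq\min_{j\ne k}c^p(k,j),\qquad
\mathcal N_k\triangleq\{j:c^p(k,j)=d_k\},\qquad
\varrho_k\triangleq\epsilon^p/d_k.
$$
The cheapest way to remove mass from $k$ is to send it to $\mathcal N_k$, so
$$
g(e_k,P)=(P_k-\varrho_k)_+.\tag{2}
$$
If $\varrho_k<1$, put $v_k\triangleq1-\varrho_k$ and $o_k\triangleq\varrho_k/v_k$.

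**Definition 2.1 (tied labels).** Distinct labels $k,l$ are *tied* at radius $\epsilon$ if $\varrho_k,\varrho_l<1$ and
$$
o_k\le|\mathcal N_k\setminus\{l\}|,\qquad
o_l\le|\mathcal N_l\setminus\{k\}|,\qquad
o_k+o_l\le|(\mathcal N_k\cup\mathcal N_l)\setminus\{k,l\}|.
\tag{3}
$$

These inequalities let the adversary attack both labels without making a third label more likely than they are. The radii at which some pair is tied form an interval $(0,\epsilon_*]$, where $\epsilon_*=0$ if there are none. On this interval, let
$$
\Lambda\triangleq\max\{v_kv_l:\ k,l\text{ are tied}\}.
$$

Let $d^{(1)}\ge d^{(2)}$ be the two largest of $d_1,\dots,d_K$, counted with multiplicity. The second critical radius $\bar\epsilon$ is defined by
$$
\bar\epsilon^{\,p}\triangleq\max_{k:\,d_k\le d^{(2)}}\frac{|\mathcal N_k|}{|\mathcal N_k|+1}\,d_k.
\tag{4}
$$
Every tied pair contains a label with $d_k\le d^{(2)}$ and $o_k\le|\mathcal N_k|$. Hence $\epsilon_*\le\bar\epsilon$.

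### 2.3 Generalization Bounds

**Theorem 2.1 (Conditional Risk).** In the setting of Section 2.1, the following hold for every $K$, $c$ and $p$.

(a) If $0<\epsilon\le\epsilon_*$, then $\mathsf E_{n,N}\sim\sqrt{\Lambda r/2}$.

(b) If $\epsilon>\epsilon_*$, then $\mathsf E_{n,N}\le Cr$ for all $n,N$, where $C$ depends only on $K,c,p,\epsilon$.

**Theorem 2.2 (Relaxed Risk).** In the same setting, the following hold.

(a) If $0<\epsilon<\bar\epsilon$, then $\mathfrak E_{n,N}\sim\sqrt{\{1-(\epsilon/\bar\epsilon)^p\}\,r/2}$.

(b) If $\epsilon>\bar\epsilon$, then $\mathfrak E_{n,N}\le Cr$ for all $n,N$, where $C$ depends only on $K,c,p,\epsilon$.

Thus, below $\bar\epsilon$, no learner improves the order of the excess relaxed risk in [1, Corollary 2.3]. For $\epsilon_*<\epsilon<\bar\epsilon$, the original conditional problem admits a fast rate, and the slow rate is caused by the relaxation.

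**Remark 2.2.** A shared multiplier lets the adversary spend its whole budget on easy instances. It then leaves the ambiguous instances alone, and the learner gains nothing by hedging on them. In our lower bound, $(\epsilon/\bar\epsilon)^p$ is the mass of easy instances needed to absorb the budget.

**Remark 2.3.** We have $\epsilon_*=0$ if and only if $K=2$. For $K=2$, the right-hand sides of (3) vanish. Conversely, if $\epsilon_*=0$, then in every pair one label is the unique nearest neighbor of the other. This forces $\binom K2\le K$. For $K=3$ it also forces a cycle of strictly decreasing distances, which is impossible. So, whatever the metric, only binary problems have fast rates at arbitrarily small radii.

## 3 Implementation Algorithm

In this section $c(k,l)=\kappa\mathbf 1(k\ne l)$ and $0<\varrho=\epsilon^p/\kappa^p<1-1/K$. Define
$$
v\triangleq1-\varrho,\qquad
\theta\triangleq\max\Big\{\frac12,\frac1{Kv}\Big\},\qquad
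\lambda\triangleq\log\frac\theta{1-\theta}.
$$

### 3.1 Action for a Single Data Point

Every action can be written as $a=(1-s)u+sb$, with $s\in[0,1]$, $b\in\Delta$ and $\min_jb_j=0$. Then
$$
g(a,e_y)=va_y+\varrho\min_ja_j=\frac{1-s}K+s\,v\,b_y.\tag{5}
$$
For point-mass references, $g/v$ is therefore the accuracy of a classifier that abstains with probability $s$ at cost $1-1/(Kv)$. This cost is below $1/2$ exactly when $\varrho>1-2/K$.

Given votes $w\in\Delta$, let $w^{(1)}=w_k\ge w^{(2)}$ be the two largest. For a learning rate $\eta>0$ and $\varrho\ge1-2/K$, we use
$$
a(w)=s\,e_k+(1-s)u,\qquad
s=\frac1\eta\log\frac{1+(e^\eta-1)w^{(1)}}{1+(e^\eta-1)w^{(2)}}\in[0,1].
\tag{6}
$$
For $\varrho<1-2/K$, we use $a(w)=w$. Like the pseudo-label test of [1, Remark 3.1], rule (6) compares the two leading labels. The idea of converting exponential weights into an abstention probability is from [9].

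### 3.2 Training and Closed-Form Minimax Risk

Given a score map $z:\Delta\to[0,1]^K$ and an action rule $a(\cdot)$, define weights on $\Psi$ and an output by
$$
q_t(\psi)\propto\exp\Big\{\eta\sum_{i\le t}\langle\psi(\mathbf X_i),z(P_i)\rangle\Big\},
\qquad
\widehat\psi(\mathbf x)=\frac1{n+1}\sum_{t=0}^n a\Big(\sum_{\psi\in\Psi}q_t(\psi)\psi(\mathbf x)\Big),
\tag{7}
$$
where $P_i$ is the reference of the $i$th data point. In this section we take $z_k(P)=(P_k-\varrho)_+/v$ and $\eta=\sqrt{\lambda^2+8r}$.

**Theorem 3.1 (Closed-Form Minimax Risk).** For the indicator cost with $0<\varrho<1-1/K$, and for all $n,N$, the learner (7) guarantees
$$
\mathsf E_{n,N}\le\frac{2vr}{\lambda+\sqrt{\lambda^2+8r}}.\tag{8}
$$
As $N\to\infty$ and $r\to0$, the ratio of the two sides tends to one. For each fixed $\lambda_0$, the convergence is uniform over all such $(K,\varrho)$ with $\lambda\le\lambda_0$.

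**Remark 3.1.** For point-mass references and fixed $\varrho\in(1-2/K,1-1/K)$, the order of (8) also follows by combining (5) with [9]. Theorem 3.1 allows arbitrary references. It replaces the factor $2(2\theta-1)$ of [9] by the larger factor $\lambda$, and shows that $\lambda$ is optimal. For $K=2$ we have $\lambda=-\log(1-2\varrho)$, so the improvement over $\sqrt{r/2}$ begins when $\varrho$ has order $\sqrt r$.

The fast rate needs both soft outputs and the restriction to hard comparators.

**Proposition 3.2.** Fix $1-2/K<\varrho<1-1/K$.

(a) If the learner must output a hard classifier, the minimax conditional excess risk is at least $(1-o(1))\,v\sqrt{r/2}$. This covers the empirical robust minimizer of [1] over a hard class.

(b) If members of $\Psi$ may also take the value $u$, the minimax conditional excess risk over all learners is at least $(1-o(1))\,v\sqrt{\theta(1-\theta)r/2}$.

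## 4 Examples

**Unordered labels.** For the indicator cost, (3) reduces to $2\varrho/(1-\varrho)\le K-2$. Thus $\epsilon_*^p=\kappa^p(1-2/K)$ and $\bar\epsilon^{\,p}=\kappa^p(1-1/K)$, which gives the table in Section 1. With $\kappa=1$, the range $\epsilon<1/K$ used in [1] lies in the fast conditional regime for $K=2$ and in the slow regime for $K\ge3$.

**Ordered labels.** Let $c(k,l)=|k-l|$ and $K\ge3$. All $o_k$ are equal, and (3) requires $o_k\le\min\{2,(K-2)/2\}$. This bound is attained by $\{1,3\}$ for $K=3$ and by $\{2,K-1\}$ for $K\ge4$. Hence $\epsilon_*^p=\min\{2/3,1-2/K\}$, while $\bar\epsilon^{\,p}=2/3$. The two radii differ exactly when $K\le5$.

**Grouped labels.** Take at least two groups of $m\ge2$ labels, with distance $\kappa$ within groups and a larger distance between groups. A pair from different groups gives $\epsilon_*^p=\bar\epsilon^{\,p}=\kappa^p(1-1/m)$. Here the relaxation does not move the critical radius.

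## 5 Conclusion

For finite hard classes and the misclassification loss, the nearest-neighbor structure of the labels decides when the $n^{-1/2}$ bound for CDRO can be improved. The conditional and relaxed objectives each have a critical radius, and sharing the multiplier destroys the fast rate between the two.

**Limitations and Extensions.** Our upper bounds are in expectation, and our exact constants are asymptotic and worst-case over classes. We do not treat cross-entropy or the error from estimating the reference kernel. We leave open the relaxed rate at $\epsilon=\bar\epsilon$ and the exact fast-regime behavior for general metrics.

---

# SUPPLEMENTARY MATERIAL

## A Technical Details

### A.1 Preliminaries about Aggregation and Random Classes

We use two standard facts. Hoeffding's lemma states that $\log\mathbb Ee^{\eta Z}\le\eta\mathbb EZ+\eta^2B^2/8$ when $Z$ lies in an interval of length $B$. The minimax theorem [14] permits exchanging $\max_a$ and $\inf_\mu$ over convex sets when $a$ ranges over a compact set and the objective is continuous and concave in $a$ and affine in $\mu$.

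Put $m_\eta(w,z)\triangleq\eta^{-1}\log\sum_kw_ke^{\eta z_k}$, which is convex in $z$.

**Lemma 1 (cf. [10, 12]).** Let $f(a,P)$ be bounded, measurable and concave in $a$. Suppose a Borel rule $a(\cdot)$ satisfies
$$
f(a(w),P)\ge m_\eta(w,z(P))-\delta\qquad\text{for all }w,P\in\Delta.\tag{A1}
$$
Then the learner (7) satisfies
$$
\mathbb Ef(\widehat\psi(\mathbf X),P)\ge\max_{\psi\in\Psi}\mathbb E\langle\psi(\mathbf X),z(P)\rangle-\delta-r/\eta.
$$

*Proof.* Add an independent $(n+1)$th data point, and let $w_t=\sum_\psi q_{t-1}(\psi)\psi(\mathbf X_t)$. Since the classifiers are hard, the following sum telescopes:
$$
\sum_{t=1}^{n+1}m_\eta(w_t,z(P_t))
=\frac1\eta\log\Big[\frac1{|\Psi|}\sum_\psi e^{\eta\sum_t\langle\psi(\mathbf X_t),z(P_t)\rangle}\Big]
\ge\max_\psi\sum_t\langle\psi(\mathbf X_t),z(P_t)\rangle-\frac{\log N}\eta.
$$
Apply (A1), take expectations and divide by $n+1$. Each $q_{t-1}$ is independent of the $t$th data point, so concavity of $f$ gives the claim. ∎

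**Lemma 2.** Let $f$ be $g$ or $g_\gamma$, and let $z_k=f(e_k,\cdot)$. For a finitely supported law $\mu$ of $P$, put $V(\mu)=\max_a\mathbb E_\mu f(a,P)$.

(a) Some rule satisfies (A1) with $\delta=\delta(\eta)\triangleq\sup_{w,\mu}\{\mathbb E_\mu m_\eta(w,z)-V(\mu)\}$.

(b) Suppose that for every $\mu$, the value $V(\mu)$ exceeds the second largest of the numbers $\mathbb E_\mu z_k$ by at least $\sigma>0$. Then $\delta(2\sigma)\le0$.

*Proof.* The function $f$ takes values in $[0,1]$ and is concave and 1-Lipschitz in $a$ for the supremum norm. The minimax theorem gives
$$
\max_a\inf_P\{f(a,P)-m_\eta(w,z(P))\}=\inf_\mu\{V(\mu)-\mathbb E_\mu m_\eta(w,z)\}.
$$
The inner infimum on the left is continuous in $(a,w)$, so it has a Borel maximizer $a(w)$. This proves (a).

For (b), let $k$ maximize $\mathbb E_\mu z_k$. Jensen's inequality and Hoeffding's lemma give
$$
\mathbb E_\mu m_\eta
\le\mathbb E_\mu z_k+\frac1\eta\log\sum_lw_l\mathbb E_\mu e^{\eta(z_l-z_k)}
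\le\max\Big\{\mathbb E_\mu z_k,\ \max_{l\ne k}\mathbb E_\mu z_l+\frac\eta2\Big\}.
$$
For $\eta=2\sigma$, this is at most $V(\mu)$. ∎

We next describe the problems used in all the lower bounds. Fix $\tau\in(0,1]$, a label $y_0$, and a finitely valued random pair $(A,Y)\in\Delta\times[K]$. Let $W(y|a)$ be the conditional law of $Y$ given $A$, and let $\mu$ be the law of $Y$. With $L=W(Y|A)/\mu_Y$, put
$$
I=\mathbb E\log L,\qquad\chi^2=\mathbb EL-1.
$$

A *planted problem* has distinct points $x_0,\dots,x_M$ and classifiers $\psi_1,\dots,\psi_N$. All the classifiers equal $e_{y_0}$ at $x_0$, and elsewhere take values in the support of $A$. Under the $j$th distribution, $(\mathbf X,\widetilde Y)=(x_0,y_0)$ with probability $1-\tau$. Otherwise $\mathbf X$ is uniform on $\{x_1,\dots,x_M\}$ and $\widetilde Y$ has law $W(\cdot|\psi_j(\mathbf X))$. The reference is $e_{\widetilde Y}$.

For a payoff $f:\Delta\times[K]\to[0,B]$, let
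$$
F(\psi)=\mathbb E\{f(\psi(\mathbf X),\widetilde Y)\mathbf 1(\mathbf X\ne x_0)\}.
$$
Restrict the learner's values to a set $\mathcal B\subseteq\Delta$, which is $\Delta$ unless stated otherwise. Let $\mathsf S$ be the supremum, over planted problems, of the minimax value of $\max_jF(\psi_j)-\mathbb EF(\widehat\psi)$.

**Lemma 3.** If $\tau I\le(1-\xi)r$ with $\xi\in(0,1)$, then
$$
\mathsf S\ge\tau\Big\{\mathbb Ef(A,Y)-\sup_{a\in\mathcal B}\mathbb Ef(a,Y)-\frac B2\sqrt{\chi^2\zeta}\Big\},
\qquad
\zeta\triangleq\frac{4\tau\chi^2}{\xi^2r\log N}+N^{-\xi/2}.
$$

*Proof.* Draw the values $\psi_j(x_m)$, $m\ge1$, as independent copies of $A$. Draw $J$ uniformly from $[N]$. Then draw the sample and one test point from the $J$th distribution. We have $\mathbb EF(\psi_J)=\tau\mathbb Ef(A,Y)$.

Generate each instance from a uniform index in $[M]$ and an independent coin that decides whether it is replaced by $x_0$. Condition on the $n+1$ indices being distinct. This changes the learner's expected payoff by at most $B(n+1)^2/M$.

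Let $L_j$ be the product of $W(\widetilde Y_i|\psi_j(\mathbf X_i))/\mu_{\widetilde Y_i}$ over the training points other than $x_0$. Given the class and the sample, the posterior of $J$ is $\pi_j\propto L_j$. At a test instance $\mathbf X\ne x_0$, the label has conditional law $\widehat\mu=\sum_j\pi_jW(\cdot|\psi_j(\mathbf X))$. The values $\psi_j(\mathbf X)$ are independent of one another and of $\pi$. Therefore
$$
\mathbb E\sum_{y:\,\mu_y>0}\frac{(\widehat\mu_y-\mu_y)^2}{\mu_y}=\chi^2\,\mathbb E\sum_j\pi_j^2=\chi^2\,\mathbb E\pi_J.
$$
By Cauchy–Schwarz, the expected total variation distance between $\widehat\mu$ and $\mu$ is at most $\frac12\sqrt{\chi^2\mathbb E\pi_J}$. Given $\mathbf X\ne x_0$, the learner's expected payoff is thus at most
$$
\sup_{a\in\mathcal B}\mathbb Ef(a,Y)+\frac B2\sqrt{\chi^2\mathbb E\pi_J}.
$$

It remains to show $\mathbb E\pi_J\le\zeta$. Put $T=N^{1-\xi/2}$. Let $\mathbb E_0$ refer to labels drawn from $\mu$ independently of the class. A change of measure gives
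$$
\mathbb E\{\pi_J\mathbf 1(L_J\le T)\}=\frac1N\sum_j\mathbb E_0\{L_j\pi_j\mathbf 1(L_j\le T)\}\le N^{-\xi/2}.
$$
The variable $\log L_J$ is a sum of $n$ independent terms and has mean at most $(1-\xi)\log N$. Since $x\log^2x\le(x-1)^2$ for $x>0$, its variance is at most $n\tau\chi^2$. Chebyshev's inequality bounds $\mathbb P(L_J>T)$ by the first term of $\zeta$.

These estimates hold for learners that know the class. Hence some realization of the class has Bayes excess at least the average. Letting $M\to\infty$ completes the proof. ∎

**Lemma 4.** Fix $\tau$, $f$, distinct labels $k,l$, and $\alpha\in(0,1)$. Suppose $a_+$ and $a_-$ both maximize $\alpha f(a,k)+(1-\alpha)f(a,l)$ over $\mathcal B$, and
$$
D\triangleq f(a_+,k)-f(a_+,l)-f(a_-,k)+f(a_-,l)>0.
$$
Then planted problems with $A\in\{a_+,a_-\}$ and $Y\in\{k,l\}$ give
$$
\mathsf S\ge(1-o(1))\,D\sqrt{\tau\alpha(1-\alpha)r/2}.
$$

*Proof.* Let $A$ be uniform, and set $W(k|a_\pm)=\alpha\pm h$ with $h=(1-\xi)\sqrt{2\alpha(1-\alpha)r/\tau}$. Then $\chi^2=h^2/\{\alpha(1-\alpha)\}$, and Taylor expansion gives $I\sim\chi^2/2$. So Lemma 3 eventually applies, with $\zeta\to0$. Its first two terms differ by $hD/2$, and its last term is $o(h)$. Let $\xi\downarrow0$. ∎

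### A.2 Proof of Theorem 2.1

Take $f=g$ and $z_k(P)=(P_k-\varrho_k)_+$. Let $\mathrm{Var}_w(z)$ be the variance of $z_k$ when $k$ has law $w$. The next lemma shows that soft references create no ties beyond those of Definition 2.1.

**Lemma 5.** Let $S\subseteq[K]$ have at least two elements. Suppose finitely supported laws $\mu_i$ satisfy $V(\mu_i)-\mathbb E_{\mu_i}z_k\to0$ for all $k\in S$. Then every pair in $S$ is tied. Moreover, a subsequence converges weakly to a law $\mu$ such that $\mathbb E_\mu\mathrm{Var}_w(z)\le\Lambda/4$ for every $w$ supported on $S$.

*Proof.* By the minimax theorem, for each $i$ we can choose $Q(P)$ in the ball around $P$ so that $V(\mu_i)=\max_j\mathbb E_{\mu_i}Q_j$. The laws of $(P,Q)$ live on the compact set $\{W_p(P,Q)\le\epsilon\}$. Pass to a weak limit, and put $V=\max_j\mathbb EQ_j\ge1/K$.

For $k\in S$, we have $Q_k\ge z_k(P)$ and $\mathbb Ez_k=V\ge\mathbb EQ_k$. Hence
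$$
Q_k=z_k(P)\ \text{ almost surely},\qquad\mathbb EQ_k=V.\tag{A2}
$$
In particular, $\varrho_k<1$.

On the event $B_k=\{Q_k>0\}$, we have $P_k-Q_k=\varrho_k$. Removing this mass costs at least $\varrho_kd_k=\epsilon^p$, which is the whole budget. An optimal coupling therefore moves exactly $\varrho_k$ from $k$ to $\mathcal N_k$ and moves nothing else.

For $l\in S\setminus\{k\}$, this gives $Q_l\ge P_l$ on $B_k$. But (A2) gives $Q_l=(P_l-\varrho_l)_+$, so $P_l=Q_l=0$ there. Thus the events $B_k$ are disjoint up to null sets, and on $B_k$,
$$
Q(\mathcal N_k\setminus\{l\})\ge\varrho_k\ge o_kQ_k.
$$
It follows that, almost surely,
$$
Q(\mathcal N_k\setminus\{l\})\ge o_kQ_k,\qquad
Q\big((\mathcal N_k\cup\mathcal N_l)\setminus\{k,l\}\big)\ge o_kQ_k+o_lQ_l.
$$
Take expectations, use $\mathbb EQ_j\le V$ and (A2), and divide by $V$. Together with the symmetric inequality for $l$, this proves (3).

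By disjointness and $z_k\le v_k$,
$$
\mathbb E\,\mathrm{Var}_w(z)=\sum_{k\in S}w_k(1-w_k)\mathbb Ez_k^2\le\frac V4\sum_{k\in S}v_k,
\qquad
V\sum_{k\in S}\frac1{v_k}\le\sum_{k\in S}\mathbb P(B_k)\le1.
$$
For a cyclic permutation $\phi$ of $S$, we have $v_k\le\Lambda/v_{\phi(k)}$. Summing over $k$ proves the variance bound. ∎

**Step 1: The fast rate.** If no pair is tied, the hypothesis of Lemma 2(b) holds for some $\sigma>0$. Otherwise there would be a sequence of laws with gap tending to zero. Along a subsequence its two leading labels would be fixed, contradicting Lemma 5. Lemmas 1 and 2 now give $\mathsf E_{n,N}\le r/(2\sigma)$, proving (b).

**Step 2: The upper bound in (a).** We claim that $\limsup_{\eta\downarrow0}\delta(\eta)/\eta\le\Lambda/8$. If not, there are $\Lambda'>\Lambda$, $\eta_i\to0$, $w_i\to w$ and $\mu_i$ such that
$$
\mathbb E_{\mu_i}m_{\eta_i}(w_i,z)-V(\mu_i)\ge\eta_i\Lambda'/8.
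$$
Uniformly in $w$ and $z\in[0,1]^K$, we have $m_\eta=\langle w,z\rangle+\frac\eta2\mathrm{Var}_w(z)+O(\eta^2)$. Also $V(\mu_i)\ge\mathbb E_{\mu_i}z_k$ for every $k$. Consequently,
$$
\sum_kw_{i,k}\{V(\mu_i)-\mathbb E_{\mu_i}z_k\}\to0,
\qquad
\liminf_i\mathbb E_{\mu_i}\mathrm{Var}_{w_i}(z)\ge\Lambda'/4.
$$
By the second relation, the support $S$ of $w$ has at least two elements. By the first, Lemma 5 applies to $S$. Since $\mathrm{Var}_w(z(P))$ is jointly continuous, we obtain $\Lambda'\le\Lambda$, a contradiction.

Lemmas 1 and 2 with $\eta=\sqrt{8r/\Lambda}$ now give $\mathsf E_{n,N}\le(1+o(1))\sqrt{\Lambda r/2}$.

**Step 3: The lower bound in (a).** Choose a tied pair with $v_kv_l=\Lambda$. There are nonnegative vectors $x$ and $x'$, supported on $\mathcal N_k\setminus\{l\}$ and $\mathcal N_l\setminus\{k\}$, with masses $o_k$ and $o_l$, such that $x+x'\le1$ coordinatewise. To construct them, fill the unshared coordinates first. By (3), the remaining mass fits in the shared coordinates.

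The distributions $v_k(e_k+x)$ and $v_l(e_l+x')$ lie in the balls around $e_k$ and $e_l$, respectively. Hence every $a\in\Delta$ satisfies
$$
\frac{g(a,e_k)}{v_k}+\frac{g(a,e_l)}{v_l}\le\langle a,e_k+e_l+x+x'\rangle\le1,
$$
and the left side equals one for $a=e_k$ and $a=e_l$. Apply Lemma 4 with $f(a,y)=g(a,e_y)$, $\tau=1$, $(a_+,a_-)=(e_k,e_l)$ and $\alpha=v_l/(v_k+v_l)$. Here $D=v_k+v_l$, so $\mathsf E_{n,N}\ge(1-o(1))\sqrt{\Lambda r/2}$. ∎

### A.3 Proof of Theorem 2.2

Put $\beta=(\epsilon/\bar\epsilon)^p$ and $\mathfrak G=1-\mathfrak R_\epsilon$. For $s_k=\min(1,\gamma d_k)$, we have $g_\gamma(e_k,P)=s_kP_k$. For hard classifiers, the supremum in (1) is therefore attained in $\Gamma=\{0,1/d_1,\dots,1/d_K\}$. Writing $G^*_\gamma=\max_{\psi\in\Psi}G_\gamma(\psi)$, we obtain
$$
\max_{\psi\in\Psi}\mathfrak G(\psi)=\max_{\gamma\in\Gamma}G^*_\gamma.
$$

**Step 1: The lower bound.** Suppose $\beta<1$. Let $j$ attain the maximum in (4), and put $\nu=|\mathcal N_j|$. Then $\epsilon^p=\beta d_j\nu/(\nu+1)$. Choose distinct labels $k,l$ with $d_k,d_l\ge d_j$.

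Consider planted problems with $y_0=j$, $\tau=1-\beta$, $A\in\{e_k,e_l\}$ and $f(a,y)=a_y$. Bounding a minimum by the average over $\{j\}\cup\mathcal N_j$ gives
$$
g_\gamma(a,e_j)\le\frac{1+\gamma\nu d_j}{\nu+1}.
$$
Use this at $x_0$, and use $g_\gamma(a,e_y)\le a_y$ elsewhere. The terms in $\gamma$ cancel, so every classifier satisfies
$$
\mathfrak G(\psi)\le\frac\beta{\nu+1}+F(\psi).
$$
Members of the planted class attain equality at $\gamma=1/d_j$. Hence $\mathfrak E_{n,N}\ge\mathsf S$. Lemma 4 with $\alpha=1/2$ and $D=2$ gives the lower bound in (a).

**Step 2: Competing at a fixed multiplier.** Let $\gamma=1/d$, where $d\in\{d_1,\dots,d_K\}$ and $d\le d^{(2)}$. Take $z_k(P)=s_kP_k$. We evaluate the learner at the slightly smaller multiplier
$$
\gamma'=(1-t)\gamma,\qquad t=\frac{\eta d}{8\bar\epsilon^{\,p}},
$$
which saves $(\gamma-\gamma')\epsilon^p=\beta\eta/8$ in (1). We claim that (A1) holds with $f=g_{\gamma'}$ and $\delta=\eta/8$ for all $\eta\le\eta_0$, where $\eta_0>0$ depends only on $K,c,p$.

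Since $g_{\gamma'}$ is linear in $P$ and $m_\eta(w,z(P))$ is convex in $P$, it suffices to treat $P=e_y$. Put
$$
m_y=\frac1\eta\log\{1+w_y(e^{\eta s_y}-1)\},\qquad b_y=m_y-\frac\eta8.
$$
Hoeffding's lemma gives $b_y\le s_yw_y$. We need a nonnegative vector $a$ of mass at most one such that
$$
a_j+\gamma'c^p(y,j)\ge b_y\qquad\text{for all }y,j.\tag{A3}
$$
Any missing mass can then be added uniformly.

If $b_y\le\gamma'd_y$ for all $y$, take $a=w$. Otherwise, some $k$ has $b_k>\gamma'd_k\ge(1-t)s_k$, and so $w_k>1-t$. For $t\le1/2$, every $y\ne k$ then satisfies $b_y\le ts_y\le\gamma'd_y$. Thus (A3) holds for
$$
a_k=b_k,\qquad a_y=m_y+\{b_k-\gamma'c^p(k,y)\}_+\quad(y\ne k).
$$
Since $b_k\le1$, we have $(1-t)d_k<d$. For small $\eta_0$, this forces $d_k\le d$. We bound the mass of $a$ in two cases.

*Case 1: $d_k<d$.* Here $b_k\le s_k=d_k/d<1$. For $y\ne k$, we have $m_y\le t+\eta/8$, and the positive part is at most $t$. The mass is at most $d_k/d+K(2t+\eta/8)$, which is at most one for small $\eta_0$.

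*Case 2: $d_k=d$.* For small $\eta_0$, the positive part vanishes outside $\mathcal N_k$. Put $x=1-m_k\ge0$ and $\nu=|\mathcal N_k|$. If $e^\eta\le2$, then
$$
\sum_{y\ne k}m_y\le\frac{(1-w_k)(e^\eta-1)}\eta=\frac{e^\eta-e^{\eta m_k}}\eta\le2x.
$$
The mass is therefore at most
$$
\Big(1-x-\frac\eta8\Big)+2x+\nu\Big(t-x-\frac\eta8\Big)
=1-(\nu-1)x+\nu t-\frac{(\nu+1)\eta}8\le1.
$$
The last inequality uses $\bar\epsilon^{\,p}\ge d\nu/(\nu+1)$, which follows from (4).

This proves the claim. Lemma 1 yields a learner $\widehat\psi_\gamma$ with
$$
\mathbb E\,G_{\gamma'}(\widehat\psi_\gamma)\ge G^*_\gamma-\frac{(1-\beta)\eta}8-\frac r\eta.\tag{A4}
$$

**Step 3: The remaining multipliers.** For these we take $\gamma'=\gamma$. When $\gamma=0$, the constant classifier $u$ has value $1/K=G_0^*+1/K$.

If $d^{(1)}>d^{(2)}$, one more multiplier remains, namely $\gamma_\circ=1/d^{(1)}$. All labels but one then have $s_k\le d^{(2)}/d^{(1)}<1$. For those labels,
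$$
g_{\gamma_\circ}\big(s_ke_k+(1-s_k)u,\ P\big)=g_{\gamma_\circ}(e_k,P)+\frac{1-s_k}K.
$$
Lemma 2(b) thus applies with $\sigma=(1-d^{(2)}/d^{(1)})/K$. By Lemma 1, some learner has expected value at least $G^*_{\gamma_\circ}-r/(2\sigma)$.

**Step 4: Selecting a multiplier when $\beta<1$.** Hold out $n_0=\lceil n/\sqrt{\log N}\rceil=o(n)$ data points. Train the candidates above on the rest, using $\eta=\sqrt{8r/(1-\beta)}$ in Step 2. There are at most $K+1$ candidates.

Select the one with the largest held-out estimate of its own $G_{\gamma'}$. Selection costs $O(n_0^{-1/2})=o(\sqrt r)$ in expectation. Since $\mathfrak G\ge G_{\gamma'}$, (A4) and Step 3 give
$$
\mathfrak E_{n,N}\le(1+o(1))\sqrt{(1-\beta)r/2}.
$$
This completes (a).

**Step 5: Selecting a multiplier when $\beta>1$.** We may assume that $r$ is below a small constant, since otherwise (b) is trivial. Train on the second half of the sample with $\eta=\eta_0$ in Step 2, and put $\sigma_0=\min\{1/K,(\beta-1)\eta_0/8\}$. Each candidate satisfies
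$$
\mathbb E\,\mathfrak G(\widehat\psi_\gamma)\ge G^*_\gamma+\sigma_0\mathbf 1(\gamma\ne\gamma_\circ)-Cr,
$$
where the indicator is one if $\gamma_\circ$ is undefined.

On the first half, compute the empirical versions $\widehat G^*_\gamma$. Choose $\widehat\gamma$ to maximize $\widehat G^*_\gamma+\frac{\sigma_0}2\mathbf 1(\gamma\ne\gamma_\circ)$. If all estimates are accurate within $\sigma_0/4$, then
$$
G^*_{\widehat\gamma}+\sigma_0\mathbf 1(\widehat\gamma\ne\gamma_\circ)\ge\max_{\gamma\in\Gamma}G^*_\gamma.
$$
By Hoeffding's inequality, this accuracy fails with probability at most $2N(K+1)e^{-\sigma_0^2\lfloor n/2\rfloor/8}$. For small $r$, that probability is $O(1/n)=O(r)$. The two halves are independent, so (b) follows. ∎

### A.4 Proof of Theorem 3.1

**Step 1: The upper bound.** Take $f=g/v$. The scores satisfy $0\le z_k(P)\le P_k$, so $z(P)$ lies in the convex hull of $0,e_1,\dots,e_K$. We verify (A1) with $\delta=(\eta-\lambda)^2/(8\eta)$.

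If $\varrho<1-2/K$, then $\lambda=0$. Concavity and Hoeffding's lemma give $f(w,P)\ge\langle w,z\rangle\ge m_\eta(w,z)-\eta/8$, as required.

Otherwise $\theta=1/(Kv)$, and concavity gives $f(a(w),P)\ge sz_k+(1-s)\theta$ for rule (6). Let $x_1$ and $x_2$ be the numerator and denominator inside the logarithm in (6). The function
$$
z\mapsto\eta\{m_\eta(w,z)-sz_k-(1-s)\theta\}
$$
is convex, so it suffices to bound it at $0,e_1,\dots,e_K$.

At $e_k$ we have $\eta m_\eta=\log x_1$. At the other points we have $\eta m_\eta\le\log x_2$ and $z_k=0$. Substituting $\eta s=\log(x_1/x_2)$ shows that the function is at most
$$
\theta\log x_1+(1-\theta)\log x_2-\eta\theta
\le\log(1+e^\eta)-H(\theta)-\eta\theta.
$$
The inequality uses concavity of the logarithm and $x_1+x_2\le1+e^\eta$. The right side and its derivative vanish at $\eta=\lambda$, and its second derivative is at most $1/4$. It is therefore at most $(\eta-\lambda)^2/8$.

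Lemma 1 bounds the excess risk by $v\{r+(\eta-\lambda)^2/8\}/\eta$. At $\eta=\sqrt{\lambda^2+8r}$, this equals the right side of (8).

**Step 2: The lower bound.** Constants $C$ in this step depend only on $\lambda_0$. Let $h_0>0$ solve $\lambda h_0+2h_0^2=r$, so that the right side of (8) is $vh_0$. Put $b=2\theta-1\le\lambda/2$. For small $\xi,\xi'>0$, set
$$
h=\max(h_0,\xi'b),\qquad\tau=(1-2\xi)h_0/h.
$$
When $\xi'$ and $r$ are small, $b+2h$ is bounded away from one.

Let $A=e_2$ with probability $h/(b+2h)$, and let $A=e_1$ otherwise. Let $Y\in\{1,2\}$ agree with $A$ with conditional probability $\theta+h$. Then $\mathbb P(Y=1)=\theta$.

Take $y_0=1$ and $f(a,y)=g(a,e_y)$. By (5), $f\in[0,v]$ and $e_1$ is optimal at $x_0$, so $\mathsf E_{n,N}\ge\mathsf S$. Equation (5) also gives
$$
\mathbb Ef(A,Y)-\max_a\mathbb Ef(a,Y)=v(\theta+h)-v\theta=vh.
$$
Direct calculation and Taylor's theorem give
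$$
\chi^2=\frac{h(b+h)}{\theta(1-\theta)},\qquad
I=H(\theta)-H(\theta+h)\le\lambda h+\frac{2h^2}{1-(b+2h)^2}.
$$

We have $2h\le2h_0+\xi'\lambda$, $b+2h\le2(\lambda+2h_0)$ and $h\le\xi'+\sqrt r$. Hence
$$
\frac Ih\le\lambda+2h+Ch(b+2h)\le(\lambda+2h_0)\{1+C(\xi'+\sqrt r)\}.
$$
Fix $\xi'$ small in terms of $\xi$ and $\lambda_0$. Then $\tau I\le(1-\xi)r$ for all small $r$.

Moreover, $\tau\chi^2\le Cr$, so $\zeta\to0$ uniformly in Lemma 3. Since $\chi^2\le Ch^2(1+1/\xi')$, that lemma gives
$$
\mathsf E_{n,N}\ge(1-o(1))\,v\tau h=(1-o(1))(1-2\xi)\,vh_0,
$$
uniformly for $\lambda\le\lambda_0$. Let $\xi\downarrow0$. ∎

### A.5 Proof of Proposition 3.2

Apply Lemma 4 with $f(a,y)=g(a,e_y)$, $\tau=1$ and labels $1,2$.

For (a), take $\mathcal B=\{e_1,\dots,e_K\}$, $\alpha=1/2$ and $(a_+,a_-)=(e_1,e_2)$. Both actions are optimal in $\mathcal B$, and $D=2v$.

For (b), take $\mathcal B=\Delta$, $\alpha=\theta=1/(Kv)$ and $(a_+,a_-)=(e_1,u)$. By (5), both actions attain the optimal value $1/K$, and $D=v$. ∎
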